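# A modified scaling BFGS method and the deterministic complexity of ill-conditioned nonconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a nonconvex function of $n$ variables whose gradient is 1-Lipschitz in the norm of an unknown matrix $A$ with $\mu I\preceq A\preceq LI$. The aim is to generate an iterate whose gradient is at most $\epsilon$ in the dual norm. Let $\kappa=L/\mu$ and $\tau=\Delta/\epsilon^2$, where $\Delta$ bounds the initial gap in function values. We show that the modified scaling BFGS method with the shift $\sqrt{\mu L}$, a suitable initial matrix and scaling factors in a fixed positive interval needs $O(\sqrt\kappa\,\tau+n\ln\kappa)$ iterations. The bound for steepest descent is $O(\kappa\tau)$. We then prove that every deterministic method, even with derivatives of all orders, needs $\Omega(\sqrt\kappa\,\tau)$ evaluations in the worst case, once $n$ and $\tau$ exceed thresholds polylogarithmic in $\kappa\tau$. A variant of the BFGS method matches this lower bound up to a constant factor when $n\le\sqrt\kappa\,\tau/\ln^2\kappa$. A version without problem parameters has a leading term of the same order.

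*AMS 2020 Mathematics Subject Classification.* 65K05, 90C26, 90C53, 90C60.

*Key words and phrases.* Nonconvex optimization, BFGS method, scaling, ill-conditioning, oracle complexity, lower bound.

## §1. Introduction

We study the effect of badly scaled variables on the problem

$$\min f(x),\qquad x\in R^n,\tag{1.1}$$

where $f$ is continuously differentiable and need not be convex. Let $g$ be its gradient, and suppose that $f(x_0)-\inf f\le\Delta$. For a positive definite matrix $A$, write $\|v\|_A=(v^TAv)^{1/2}$. Suppose that an *unknown* matrix $A$ satisfies

$$\mu I\preceq A\preceq LI,\qquad \|g(x)-g(x')\|_{A^{-1}}\le\|x-x'\|_A\quad\text{for all }x,x'.\tag{1.2}$$

Thus the problem is well scaled in the unknown variables $A^{1/2}x$. We call $x$ *$\epsilon$-stationary* if the gradient with respect to these variables is small, that is, if $\|g(x)\|_{A^{-1}}\le\epsilon$. We put

$$\kappa=L/\mu,\qquad \tau=\Delta/\epsilon^2,$$

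and count the work done until the first $\epsilon$-stationary point is generated. A method is not required to recognize that point.

If $A$ were known, $O(\tau)$ preconditioned gradient steps would suffice. Steepest descent has the bound $O(\kappa\tau)$. Variable metric methods try to close this gap by learning the scaling.

For convex functions they succeed. The analysis of the BFGS method by Powell [18] and by Byrd and Nocedal [3] was made quantitative for smooth convex functions by Ding, Jin, Yang and Zhou [9]. Applied in the variables $A^{1/2}x$, their Theorem 3.1 gives $O(\tau+n\ln\kappa)$ iterations. Other ways of learning a preconditioner for convex problems were given by Kunstner et al. [15] and Gao et al. [11].

Without convexity the BFGS method can fail [7]. Li and Fukushima [16] restored convergence by adding a shift to the secant condition. Scaling factors against ill-conditioning were introduced by Oren and Luenberger [17] and by Cheng and Li [6]. Sugasawa and Yabe [19] combined the two devices in the condition

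$$B_{k+1}s_k=\gamma_k(y_k+\phi_ks_k),\tag{1.3}$$

where $s_k=x_{k+1}-x_k$ and $y_k=g(x_{k+1})-g(x_k)$. They proved global and superlinear convergence theorems for the resulting modified scaling BFGS (msBFGS) method. These theorems do not measure the benefit for which the scaling was introduced. This leads to the following question: how much ill-conditioning can (1.3), or any other deterministic device, remove from a nonconvex problem?

We show that the factor $\kappa$ can be reduced to $\sqrt\kappa$, and no further. For $\kappa\ge2$ and $\tau\ge1$, our results are as follows.

1. With the shift $\sqrt{\mu L}$, the initial matrix $4\sqrt{\mu L}\,I$ and scaling factors in a fixed interval $[\underline\gamma,1]$, the msBFGS method needs $O(\sqrt\kappa\,\tau+n\ln\kappa)$ iterations under any Wolfe line search (Theorem 3.2).
2. If $n\ge C_*\ln^2(\kappa\tau)$ and $\tau\ge C_*\ln^3(\kappa\tau)$ for an absolute constant $C_*$, every deterministic method needs $\Omega(\sqrt\kappa\,\tau)$ evaluations on some $C^\infty$ function satisfying (1.2). This holds even if each evaluation returns all derivatives (Theorem 3.7).
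3. A variant of the msBFGS method needs $O(\sqrt\kappa\,\tau+n\ln^2\kappa)$ evaluations of $f$ and $g$ (Theorem 4.1). At the price of more logarithms in the second term, no knowledge of $\mu,L,\Delta$ or $\epsilon$ is needed (Theorem 4.3).

The square root in the upper bound does not come from small negative curvature, as it does for accelerated methods on almost convex functions [4]. Condition (1.2) allows curvature $-L$.

The lower bound of Carmon et al. [5] concerns a known metric and gives $\Omega(\tau)$ in high dimension. Lower bounds in small dimension go back to Vavasis [21]. Jordan et al. [12] and Kornowski [13] proved lower bounds specific to deterministic methods for Goldstein stationarity of nonsmooth functions. For that criterion, smoothness restores deterministic bounds that are only logarithmic in the smoothness constant [12]. In contrast, Theorem 3.7 excludes every deterministic bound that is polynomial in $n$, $\tau$ and $\ln\kappa$.

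Section 2 describes the method. Section 3 proves the iteration bound and the lower bound. Section 4 treats the cost of the line search and the choice of the shift.

## §2. Modified scaling BFGS method

We first explain the choice of the shift. Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_*$ for $\|\cdot\|_{A^{-1}}$. Let $y=g(x+s)-g(x)$ and $\hat y=y+\phi s$, and suppose that $y^Ts>0$. By (1.2),

$$\|\hat y\|_*\le\Big(\sqrt L+\frac{\phi}{\sqrt\mu}\Big)\|s\|,\qquad \hat y^Ts\ge\phi\|s\|^2 .$$

The resulting bound on $\|\hat y\|_*^2/\hat y^Ts$ is smallest for $\phi=\sqrt{\mu L}$, where it becomes

$$\frac{\|\hat y\|_*^2}{\hat y^Ts}\le4\sqrt\kappa.\tag{2.1}$$

We use this shift in the method of [19], and reduce it only when the gradient is small. Let $g_k=g(x_k)$.

**[Algorithm of the msBFGS method]**

**Step 0.** Take $x_0$, $\epsilon>0$, $0<\sigma_1<\sigma_2<1$ and $0<\underline\gamma\le1$. Put $B_0=4\sqrt{\mu L}\,I$ and $k=0$.

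**Step 1.** Stop if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

**Step 2.** Put $x_{k+1}=x_k+s_k$, where $s_k$ is a positive multiple of $d_k$ with

$$f(x_{k+1})\le f(x_k)+\sigma_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k.\tag{2.2}$$

**Step 3.** Take any $\gamma_k\in[\underline\gamma,1]$, and put

$$\phi_k=\min\{\sqrt{\mu L},\ \sqrt L\,\|g_k\|/\epsilon\},\qquad\hat y_k=y_k+\phi_ks_k.\tag{2.3}$$

**Step 4.** Put

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\gamma_k\frac{\hat y_k\hat y_k^T}{\hat y_k^Ts_k}.\tag{2.4}$$

Increase $k$ by one and return to Step 1.

The Wolfe conditions (2.2) give $y_k^Ts_k>0$, so every $B_k$ is positive definite. The bound $\gamma_k\le1$ is only a normalization, since multiplying $B_0$ and all $\gamma_k$ by one constant does not change the search rays.

## §3. Complexity analysis

The following assumption defines our class of problems.

**Assumption A**

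(1) The function $f$ is continuously differentiable on $R^n$, and $f(x_0)-\inf f\le\Delta$.

(2) Condition (1.2) holds for a symmetric matrix $A$, where $\mu>0$ and $\kappa=L/\mu\ge2$.

### 3.1. Upper bound

We use the potential of Byrd and Nocedal [3], centered at $4\sqrt\kappa A$:

$$\Psi(B)=\mathrm{Tr}(\tilde B)-\ln\det\tilde B-n,\qquad\tilde B=\frac{A^{-1/2}BA^{-1/2}}{4\sqrt\kappa}.$$

It is nonnegative for positive definite $B$. The eigenvalues of $\tilde B_0=\mu A^{-1}$ lie in $[1/\kappa,1]$, so

$$\Psi(B_0)\le n\ln\kappa.\tag{3.1}$$

The next lemma follows the computation in [9, Lemma 2.3], with (2.1) in place of convexity.

**Lemma 3.1.** *Suppose that Assumption A holds. Let $B$ be positive definite, let $g=g(x)\ne0$, and let $s$ be a positive multiple of $-B^{-1}g$ with $y^Ts>0$. Let $B_+$ be given by (2.4) with the shift $\sqrt{\mu L}$ and $0<\gamma\le1$. Then*

$$\Psi(B_+)\le\Psi(B)-\ln\frac{\gamma\,(\hat y^Ts)\,\|g\|_*^2}{4\sqrt\kappa\,(g^Ts)^2}.\tag{3.2}$$

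*Proof.* Put $q=\|Bs\|_*^2/(4\sqrt\kappa\,s^TBs)$. By (2.1),

$$\mathrm{Tr}(\tilde B_+)-\mathrm{Tr}(\tilde B)\le1-q\le-\ln q.$$

The determinant formula for the BFGS update gives $\det B_+/\det B=\gamma\hat y^Ts/s^TBs$. Since $Bs$ is parallel to $g$, we have $\|Bs\|_*^2/(s^TBs)^2=\|g\|_*^2/(g^Ts)^2$. These three relations give (3.2). □

**Theorem 3.2.** *Suppose that Assumption A holds. Then the msBFGS method generates an $\epsilon$-stationary iterate $x_k$ with*

$$k\le\frac{4\sqrt\kappa\,\tau}{\underline\gamma\,\sigma_1(1-\sigma_2)}+n\ln\kappa.$$

*Proof.* Suppose that $\|g_j\|_*>\epsilon$ for all $j<k$. Then $\|g_j\|>\sqrt\mu\,\epsilon$, and hence $\phi_j=\sqrt{\mu L}$. By (2.2),

$$\hat y_j^Ts_j\ge(1-\sigma_2)|g_j^Ts_j|,\qquad\sigma_1|g_j^Ts_j|\le f(x_j)-f(x_{j+1}).$$

Lemma 3.1 and the inequality $\ln t\le t-1$ now give

$$\Psi(B_{j+1})\le\Psi(B_j)-1+\frac{4\sqrt\kappa\,(f(x_j)-f(x_{j+1}))}{\underline\gamma\,\sigma_1(1-\sigma_2)\epsilon^2}.$$

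Sum over $j<k$, and use (3.1) and $\Psi(B_k)\ge0$. □

The asymptotic properties proved in [19] are retained. Indeed, $\|g_k\|^2\le2L\Delta$, so (2.3) has the form $\phi_k=\delta_k\|g_k\|$ with $\delta_k$ between two positive constants. Thus [19, Theorem 4.3] applies when $\gamma_k\equiv1$. For an infinite run with a bounded level set, it gives $\liminf\|g_k\|=0$. The convergence is superlinear if, in addition, the iterates converge to a minimizer near which the Hessian is positive definite and Lipschitz, $\sigma_1<1/2$, and the unit step is taken whenever it is acceptable.

### 3.2. A family of hard functions

The lower bound is proved in two stages. In this subsection we construct functions of $6h^2$ variables that hide their stationary points for $2^h-1$ evaluations. They have a Hessian of norm $O(1)$, a gap $O(2^h)$, and a gradient of norm only $O(h^{3/2})$. In Section 3.3 we choose the metric after the evaluations have been made. The small gradient is essential there, because (1.2) forces $\|g\|_*^2\le2(f-\inf f)$.

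The construction imitates a binary counter. Each digit is a block of variables, and it is set by moving along a groove in a hidden direction. A groove opens only when all lower digits are set. Moving along it replaces the problem of the lower digits by a new one. The conical shape of a single groove is borrowed from Kornowski and Shamir [14].

Below, $C$ denotes absolute constants, whose values may change. Fix an integer $h\ge1$, and put $m=6h$. Fix a nondecreasing $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$ and $\theta'\le2$. For $1\le j\le h$, define

$$R_j=2000\big(2^j/h+(3/2)^j\big),\qquad E_0=0,\qquad E_j=2E_{j-1}+3R_j.$$

Since $E_j=3\sum_{i\le j}2^{j-i}R_i$, we have

$$E_j\le C2^j,\qquad E_j/R_j\le C\min\{h,(4/3)^j\},\qquad E_j/R_j^2\le C.\tag{3.3}$$

Let

$$\psi_j(t)=\int_0^t\theta(r)\,\theta(2R_j+1-r)\,dr.$$

Then $\psi_j=0$ on $(-\infty,0]$ and $\psi_j'=1$ on $[1,2R_j]$. Moreover, $0\le\psi_j\le3R_j$, $0\le\psi_j'\le1$ and $|\psi_j''|\le4$.

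For $z\in R^m$ and a unit vector $w\in R^m$, called a *key*, put

$$\begin{aligned}\rho(z)&=\sqrt{1+\|z\|^2},&\ell(z)&=4w^Tz-2\rho(z),\\ b(z)&=13\Big(1-\theta\Big(\frac{\rho(z)-2}{52}\Big)\Big),\qquad&\chi_j(z)&=\theta\Big(\frac{\ell(z)}{R_j}-1\Big).\end{aligned}$$

We have $-6\rho\le\ell\le2\rho$, $\|\nabla\ell\|\le6$ and $\|\nabla^2\ell\|\le2/\rho$. The function $b$ equals $13$ for $\rho\le2$ and vanishes for $\rho\ge54$. On the support of $\chi_j$ we have $\rho\ge R_j/2>54$. Consequently,

$$\|\nabla\chi_j\|\le12/R_j,\qquad\|\nabla^2\chi_j\|\le C/R_j^2.\tag{3.4}$$

We now define pairs $(W,S)$ of *height* $j$, which are $C^\infty$ functions of $x=(z_1,\dots,z_j)\in(R^m)^j$. The pair of height $0$ is $W=0$, $S=1$. Given two pairs $(W^-,S^-)$ and $(W^+,S^+)$ of height $j-1$ and a key $w$, write $x=(u,z)$ with $z=z_j$, and put

$$\begin{aligned}W(u,z)&=\psi_j\big(\ell(z)+S^-(u)b(z)\big)+(1-\chi_j(z))W^-(u)+\chi_j(z)\big(W^+(u)+E_{j-1}\big),\\ S(u,z)&=\chi_j(z)S^+(u).\end{aligned}\tag{3.5}$$

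The objective function of the pair is

$$F(x)=\sum_{i=1}^j\rho(z_i)-W(x).$$

We write $F^\pm$ for the objective functions of the two smaller pairs. By induction, $0\le W\le E_j$ and $0\le S\le1$.

Call $x$ *far* if $\rho(z_i)>54$ for every block. The function $S$ is a product of factors $\chi_i(z_i)$, one for each block. Hence its support consists of far points, and (3.4) gives

$$\|\nabla S\|\le\sum_i12/R_i\le0.012,\qquad\|\nabla^2S\|\le C.\tag{3.6}$$

**Lemma 3.3.** *There is an absolute constant $K\ge1$ such that every $F$ of height $h$ satisfies*

$$F(0)-\inf F\le C2^h,\qquad\|\nabla F\|\le Ch^{3/2},\qquad\|\nabla^2F\|\le K.$$

*Proof.* The first bound follows from $F(0)\le h$ and $F\ge h-E_h$. The sum of the $\rho(z_i)$ has a gradient of norm at most $\sqrt h$ and a Hessian of norm at most $1$. It remains to estimate $W$.

At height $j$, put $V=\psi_j(\ell+S^-b)-\psi_j(\ell)$. By (3.6), its first two derivatives are bounded by $C$. Its support lies in the set

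$$\Omega_j=\{x:\ \rho(z_i)>54\text{ for }i<j,\ \ \rho(z_j)\le54\}.$$

A point of $(R^m)^h$ belongs to at most one of these sets. Fix such a point $x$. Let $D_j$ and $K_j$ be the suprema of $\|\nabla W\|$ and $\|\nabla^2W\|$ at its first $j$ blocks, taken over all pairs of height $j$.

The $u$-part of $\nabla(W-V)$ is a convex combination of $\nabla W^-$ and $\nabla W^+$. The $z$-part has norm at most $\beta_j=6+24E_{j-1}/R_j$. Thus

$$D_j\le(D_{j-1}^2+\beta_j^2)^{1/2}+C\,1_{\Omega_j}(x).$$

By induction and (3.3),

$$D_j\le\Big(\sum_{i\le j}\beta_i^2\Big)^{1/2}+C\le C\min\{h^{3/2},(4/3)^j\}.$$

Next consider $\nabla^2(W-V)$. Its $uu$-block has norm at most $K_{j-1}$. Its $zz$-block has norm at most $C+CE_{j-1}/R_j^2\le C$. Its off-diagonal block is $\nabla\chi_j(\nabla W^+-\nabla W^-)^T$, of norm at most $24D_{j-1}/R_j\le C(8/9)^j$. Therefore

$$K_j\le\max\{K_{j-1},C\}+C(8/9)^j+C\,1_{\Omega_j}(x),$$

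which gives $K_h\le C$. □

The next lemma shows that the gradient can be small only where all digits are set.

**Lemma 3.4.** *If $S(x)<1$, then $\|\nabla F(x)\|\ge1/4$. If, in addition, $x$ is far, then $\|\nabla F(x)\|\ge1/2$.*

*Proof.* We use induction on the height. The statement is vacuous at height $0$. At height $j$, put $p=\nabla\rho(z)=z/\rho(z)$, so that $\|p\|<1$ and $\nabla\ell=4w-2p$.

*Case 1: $\chi_j(z)=1$.* Then $b(z)=0$, $S^+(u)<1$ and $\nabla_uF=\nabla F^+(u)$. The induction hypothesis applies.

*Case 2: $0<\chi_j(z)<1$.* Then $b$ vanishes near $z$, and $\psi_j'(\ell)=1$. Hence

$$\nabla_zF=(1+2\beta)p-4\beta w,\qquad\beta=1+\theta'\Big(\frac{\ell}{R_j}-1\Big)\frac{W^++E_{j-1}-W^-}{R_j}\ge1.$$

The norm of this vector is at least $2\beta-1\ge1$.

In the remaining cases $\chi_j(z)=0$, and so $\nabla\chi_j(z)=0$. Put $a=\ell(z)+S^-(u)b(z)$.

*Case 3: $\chi_j(z)=0$ and $S^-(u)<1$.* Here

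$$\nabla_uF=\nabla F^-(u)-\psi_j'(a)b(z)\nabla S^-(u).$$

If $x$ is far or $S^-(u)=0$, the last term vanishes and the induction hypothesis applies. Otherwise $S^-(u)>0$, so $u$ is far. Then (3.6) gives $\|\nabla_uF\|\ge1/2-13\cdot0.012>1/4$.

*Case 4: $\chi_j(z)=0$ and $S^-(u)=1$.* We have $\nabla b=-\lambda p$ with $0\le\lambda\le1/2$, so

$$\nabla_zF=\big(1+(2+\lambda)\psi_j'(a)\big)p-4\psi_j'(a)w.\tag{3.7}$$

Note that $a\le2R_j$. Indeed, $a=\ell<2R_j$ if $b(z)=0$, and $a\le108+13$ otherwise.

If $a\ge1$, then $\psi_j'(a)=1$, and the norm of (3.7) is at least $4-7/2=1/2$.

If $a<1$, then $\rho>2$, because $\rho\le2$ would give $a\ge-12+13$. Thus $\|p\|^2>3/4$. Also $\ell<1$, which gives $w^Tp<5/8$. The vector (3.7) has the form $t_1p-t_2w$ with $t_1\ge1$ and $t_2\ge0$. Its norm is therefore at least the distance from $p$ to the ray spanned by $w$. This distance is at least $(3/4-25/64)^{1/2}>1/2$. □

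A pair of height $j$ involves $N=2^j-1$ keys, each attached to one block. We list them as $w_1,\dots,w_N$: first the keys of $(W^-,S^-)$, then $w$, then the keys of $(W^+,S^+)$. We say that $x$ *avoids* $w_i$ if $w_i^Tz\le\|z\|/2$ for the block $z$ to which $w_i$ is attached. In that case the corresponding function $\ell$ is negative near $x$.

**Lemma 3.5.** *Let $1\le k\le N$, and suppose that $x$ avoids $w_k,\dots,w_N$. Then $S=0$ near $x$. Moreover, $W$ does not change near $x$ if $w_{k+1},\dots,w_N$ are replaced by other keys that $x$ avoids.*

*Proof.* We use induction on $j$. The key $w$ in (3.5) has the index $r=2^{j-1}$.

If $k=r$, then $\chi_j=0$ near $z$. Near $x$ we obtain $S=0$ and $W=\psi_j(\ell+S^-b)+W^-$, which involves only $w_1,\dots,w_r$. This case includes $j=1$.

If $k<r$, then $\ell<0$ near $z$, and $S^-=0$ near $u$ by induction. Hence $S=0$ and $W=W^-$ near $x$. The induction hypothesis for $W^-$ gives the claim.

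If $k>r$, only $(W^+,S^+)$ depends on the replaced keys. The induction hypothesis for this pair and (3.5) give the claim. □

### 3.3. Lower bound

We need an interpolation lemma. Condition (3.8) below is the smooth interpolation condition of [20]. The convex envelope formula comes from [1], and a lower bound of this kind on the interpolant appears in [10].

**Lemma 3.6.** *There is an absolute constant $C_0$ with the following property. Let $Q$ be positive definite, and let finitely many triples $(v_i,f_i,g_i)$ satisfy*

$$f_j-f_i-\tfrac12(g_i+g_j)^T(v_j-v_i)+\tfrac14\|g_j-g_i\|_{Q^{-1}}^2\le\tfrac14\|v_j-v_i\|_Q^2\tag{3.8}$$

*for all $i,j$. Then there is a $C^\infty$ function $f$ with bounded level sets such that*

(a) *$f(x)=f_i+g_i^T(x-v_i)$ near each $v_i$;*

(b) *the gradient inequality in (1.2) holds with $A=C_0Q$;*

(c) *$\inf f\ge\min_i\big(f_i-\frac12\|g_i\|_{Q^{-1}}^2\big)-1$.*

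*Proof.* After a linear change of variables, we may assume that $Q=I$. Put

$$q_i^\pm(x)=f_i+g_i^T(x-v_i)\pm\tfrac12\|x-v_i\|^2+\tfrac12\|x\|^2.$$

The functions $q_j^-$ are affine. The minimum of $q_i^+-q_j^-$ equals the right side of (3.8) minus its left side. Hence the convex envelope $H$ of $\min_iq_i^+$ satisfies $q_j^-\le H\le q_j^+$ for every $j$.

The conjugate $H^*=\max_i(q_i^+)^*$ is $\frac12$-strongly convex. So $H$ is convex with a 2-Lipschitz gradient, and $\bar f=H-\frac12\|x\|^2$ has a 1-Lipschitz gradient. It has the value $f_j$ and the gradient $g_j$ at $v_j$.

Every $q_i^+$ lies above the convex function $\min_j(f_j-\frac12\|g_j\|^2)+\frac12\|x\|^2$, and above $\frac34\|x\|^2$ minus a constant. The same is then true of $H$. Thus $\bar f\ge\min_j(f_j-\frac12\|g_j\|^2)$, and $\bar f$ has bounded level sets.

Let $e_i(x)=\bar f(x)-f_i-g_i^T(x-v_i)$. Then $|e_i(x)|\le\frac12\|x-v_i\|^2$ and $\|\nabla e_i(x)\|\le\|x-v_i\|$. For each distinct $v_i$, subtract $\theta(2-\|x-v_i\|^2/r^2)\,e_i(x)$ from $\bar f$, with $r$ so small that the supports are disjoint. The result satisfies (a). By the product rule, its gradient has an absolute Lipschitz constant $C_0$.

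Finally, convolve with a smooth even probability density of small support. This preserves (a) and the Lipschitz constant. If $r$ and this support are small enough, the two operations change the values by at most $1$. □

A *deterministic method* evaluates points $v_1=x_0,v_2,\dots$. At each point it receives the value and all derivatives of $f$. Each point is an arbitrary function of the previous answers and of $n,\mu,L,\Delta,\epsilon$. A returned point counts as an evaluation.

**Theorem 3.7.** *There are absolute constants $c_*,C_*>0$ with the following property. Let $\kappa\ge2$, $\tau\ge1$ and*

$$n\ge C_*\ln^2(\kappa\tau),\qquad\tau\ge C_*\ln^3(\kappa\tau).\tag{3.9}$$

*For every deterministic method, there are a $C^\infty$ function $f$ with bounded level sets and a matrix $A$ satisfying Assumption A such that none of the first $c_*\sqrt\kappa\,\tau$ evaluated points is $\epsilon$-stationary.*

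*Proof.* Translating $x$ and multiplying $x$ and $f$ by positive scalars preserves $\kappa$ and $\tau$. We may therefore assume that

$$x_0=0,\qquad\mu=16KC_0/\sqrt\kappa,\qquad\epsilon^2=1/(65\mu).$$

Let $h\ge1$ be an integer with $n\ge250h^2$, to be fixed at the end, and put $N=2^h-1$. We regard functions of height $h$ as functions of the first $6h^2$ coordinates of $R^n$.

*Choice of the answers.* A given point fails to avoid a uniformly random key with probability at most $e^{-m/8}$, by the bound for spherical caps [2, Lemma 2.2]. Since $Ne^{-m/8}<1$, in each block there is a key avoided by any $N$ given points.

When the method asks for $v_k$, where $k\le N$, we fix a key $w_k$ avoided by $v_1,\dots,v_k$. We complete the list provisionally with keys avoided by $v_k$. We then answer with

$$f_k=F(v_k),\qquad g_k=\nabla F(v_k),$$

and with zero for all higher derivatives. The keys fixed later are also avoided by $v_k$. By Lemma 3.5, the final function $F$ therefore has these values and gradients, and $S(v_k)=0$. Lemma 3.4 gives

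$$\|g_k\|\ge1/4\qquad(1\le k\le N).\tag{3.10}$$

*Choice of the metric.* For a fixed $v\ne0$, a uniformly random orthogonal projection $P$ of rank at least $n/3$ satisfies $\|Pv\|<\|v\|/2$ with probability at most $e^{-n/160}$ [8, Lemma 2.2]. Take the rank $\lfloor n/2\rfloor$, and apply this bound to $P$ and $I-P$. Since $N^2e^{-n/160}<1$, some $P$ satisfies

$$\|P(v_j-v_i)\|\ge\tfrac12\|v_j-v_i\|,\qquad\|(I-P)g_i\|\ge\tfrac12\|g_i\|\tag{3.11}$$

for all $i,j$. Put

$$A=LP+\mu(I-P),\qquad Q=A/C_0.$$

The eigenvalues of $Q$ are $16K\sqrt\kappa$ and $16K/\sqrt\kappa$.

*Choice of the function.* Let $s=v_j-v_i$. Since $\|\nabla^2F\|\le K$, the left side of (3.8) is at most

$$\frac K2\|s\|^2+\frac14\cdot\frac{\sqrt\kappa}{16K}K^2\|s\|^2\le K\sqrt\kappa\,\|s\|^2.$$

By (3.11), the right side is at least $K\sqrt\kappa\,\|s\|^2$. So Lemma 3.6 yields a function $f$ satisfying (1.2). By property (a), it agrees with all our answers. Thus the method, applied to $f$, evaluates $v_1,\dots,v_N$. By (3.10) and (3.11),

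$$\|g_k\|_{A^{-1}}^2\ge\frac1{64\mu}>\epsilon^2\qquad(1\le k\le N).$$

*Choice of $h$.* Lemma 3.3 and property (c) give $f(0)-\inf f\le C(2^h+\sqrt\kappa\,h^3)$. Since $\epsilon^2$ is an absolute multiple of $\sqrt\kappa$, there is an absolute constant $C_1\ge1$ with

$$f(0)-\inf f\le C_1\Big(\frac{2^h}{\sqrt\kappa}+h^3\Big)\epsilon^2.$$

Take $h=\lfloor\log_2(\sqrt\kappa\,\tau/(2C_1))\rfloor$. If $C_*$ is large enough, (3.9) implies $h\ge1$, $n\ge250h^2$ and $C_1h^3\le\tau/2$. Then $f(0)-\inf f\le\tau\epsilon^2=\Delta$, and $N\ge\sqrt\kappa\,\tau/(8C_1)$. □

The theorem covers every deterministic rule for the scaling factors, the shifts and the line search in (1.3). It also covers all other deterministic updating formulas, and deterministic methods that use exact Hessians.

## §4. Choices of the step size and the shift

Theorem 3.2 counts iterations, whereas Theorem 3.7 counts evaluations. In addition, (2.3) uses $\mu$ and $L$. We deal with these two points in turn.

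**(i)** We replace the Wolfe search by a trial step, and update the matrix only when the trial fails.

**[Algorithm with trial steps]**

**Step 0.** Take $\phi>0$ and $\eta>0$. Put $x=x_0$ and $B=4\phi I$.

**Step 1.** Stop if $g=g(x)$ vanishes. Otherwise put $p=-2\eta B^{-1}g/(g^TB^{-1}g)$.

**Step 2.** If $f(x+p)\le f(x)-\eta$, replace $x$ by $x+p$ and return to Step 1.

**Step 3.** Let $\varphi(t)=f(x+tp)+\eta t$ and $[t_-,t_+]=[0,1]$. While $\varphi'(t_+)<-\eta/2$, replace the interval by one of its halves for which $\varphi(t_+)>\varphi(t_-)$ still holds.

**Step 4.** Update $B$ by (2.4) with $s=t_+p$, $\hat y=g(x+s)-g+\phi s$ and $\gamma=1$. Keep $x$ and return to Step 1.

**Theorem 4.1.** *Suppose that Assumption A holds. Let $\phi=\sqrt{\mu L}$ and $\eta=\epsilon^2/(64\sqrt\kappa)$. Before reaching an $\epsilon$-stationary iterate, the algorithm accepts at most $64\sqrt\kappa\,\tau$ trials. It spends at most $3n\log_2^2\kappa$ evaluations of $(f,g)$ on rejected trials and bisections.*

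*Proof.* Every accepted trial lowers $f$ by at least $\eta$, which proves the first assertion.

Consider a rejected trial with $\|g\|_*>\epsilon$, and put $X=2+4\phi\|p\|^2/\eta$. We have $\varphi(1)>\varphi(0)$, and every interval in Step 3 contains a point where $\varphi'>0$. The function $\varphi'$ has the Lipschitz constant $L\|p\|^2\le\eta\sqrt\kappa X/4$. Hence Step 3 has ended once the length of the interval is at most $2/(\sqrt\kappa X)$. This takes at most $\log_2(\sqrt\kappa X)$ bisections.

At that time $g(x+s)^Tp\ge-3\eta/2$, while $g^Tp=-2\eta$. Thus $y^Ts\ge t_+\eta/2>0$, and

$$\hat y^Ts\ge t_+^2\big(\eta/2+\phi\|p\|^2\big),\qquad(g^Ts)^2=4t_+^2\eta^2.$$

By Lemma 3.1, the update lowers $\Psi$ by at least $\ln X$. By (3.1), the sum of $\log_2X$ over these updates is at most $n\log_2\kappa$. Since $X\ge2$, their number has the same bound. Their total cost is therefore at most

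$$\sum\big(1+\tfrac12\log_2\kappa+\log_2X\big)\le n\log_2\kappa\,\big(2+\tfrac12\log_2\kappa\big)\le3n\log_2^2\kappa.\qquad\square$$

Theorems 3.7 and 4.1 determine the complexity up to absolute constants.

**Corollary 4.2.** *Let $\kappa\ge2$ and $\tau\ge1$. Suppose that (3.9) holds and that $n\le\sqrt\kappa\,\tau/\ln^2\kappa$. Under Assumption A, the optimal worst-case number of evaluations of $(f,g)$ that a deterministic method needs to generate an $\epsilon$-stationary point is*

$$\Theta\big(\sqrt\kappa\,\Delta/\epsilon^2\big).$$

**(ii)** An accepted trial is useful even if the shift is wrong. A search over the parameters therefore affects only the additive term, apart from a constant factor.

We perform rounds indexed by $r=1,2,4,\dots$. In round $r$, the parameter $\eta$ runs through $2^r,2^{r-1},\dots,2^{-r}$ in this order. For each $\eta$, the shift $\phi$ runs through the same values. For each pair, we start the algorithm with trial steps from the current point, and interrupt it after $4nr^2$ evaluations on rejected trials and bisections. A round is cut off as soon as it has accepted $nr^4$ trials. This method uses no problem parameters.

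**Theorem 4.3.** *For every $\epsilon>0$ and all $A,\mu,L,\Delta$ for which Assumption A holds, this method reaches an $\epsilon$-stationary iterate within*

$$O\big(\sqrt\kappa\,\tau+n\Lambda^4\big)$$

*evaluations, where $\Lambda=1+|\ln\mu|+|\ln L|+|\ln\epsilon|$.*

*Proof.* Round $\mu$ down and $L$ up to powers of $4$, and round $\epsilon$ down to a power of $2$. This changes the bound only by a constant factor. The parameters $\phi^*$ and $\eta^*$ of Theorem 4.1 are then powers of $2$.

Round $r$ costs at most $(2r+1)^2\cdot4nr^2+nr^4\le37nr^4$ evaluations. Consider the first round with

$$r\ge\max\{|\log_2\phi^*|,\ |\log_2\eta^*|,\ \log_2\kappa\},\qquad nr^4>\Delta/\eta^*.$$

It satisfies $nr^4=O(\sqrt\kappa\,\tau+n\Lambda^4)$.

Up to the end of the run with $(\phi^*,\eta^*)$, every trial accepted in this round lowers $f$ by at least $\eta^*$. So the round is not cut off by then. By Theorem 4.1, this run reaches an $\epsilon$-stationary iterate before it is interrupted. Summing the geometrically increasing bounds for the rounds completes the proof. □

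## §5. Conclusion

For convex functions, the BFGS method pays for an unknown scaling with an additive $O(n\ln\kappa)$ iterations. We have shown that, without convexity and in the range of Corollary 4.2, the optimal deterministic price is a multiplicative factor of order $\sqrt\kappa$. The secant condition (1.3) attains it with $\gamma_k=1$ and the shift $\sqrt{\mu L}$. No deterministic choice of scaling factors improves this order in the worst case.

The lower bound makes no claim about randomized methods, or about classes with a prescribed bound on third derivatives. We have also not determined the complexity outside the range of Corollary 4.2.
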